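\documentclass[11pt,titlepage]{article}
\usepackage{amsmath,amssymb}

\title{\huge Triangles and the Leading Constant in Multivalued Shattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\hfill $\Box$\medskip\par}
\newcommand{\forb}{\mathsf{forb}}
\newcommand{\prd}{\mathsf{prod}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\operatorname{loss}}

\begin{document}
\maketitle

\begin{abstract}
Fix an alphabet of size $k$ and an integer $s_{i,j}\ge 1$ for each pair of symbols, not all
equal to $1$. F\"uredi and Sali showed that the largest code of length $n$ which, for all
$i<j$, $(i,j)$-shatters no set of $s_{i,j}$ coordinates has $\Theta(n^p)$ words, where
$p=\sum(s_{i,j}-1)$. Their lower bound is a product of binary codes, and they asked for sharp
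bounds. We determine, up to a constant power, the factor by which the product can be beaten.

Let $\rho$ be the limit, as $n\to\infty$, of the ratio between the optimum and the best
product. Join the symbols $i$ and $j$ by $s_{i,j}-1$ parallel edges, and let $D$ be the number
of edge sets of this multigraph that can be partitioned into triangles. For every $k$ and all
$s_{i,j}$ we prove
$$ D^{1/600}\le\rho\le D^{360}. $$
Thus the product is asymptotically optimal if and only if the multigraph is triangle-free. If
$k\ge3$ and all $s_{i,j}$ equal $d+1$, then $\rho=2^{\Theta(p)}$, uniformly in $k$ and $d$. For
$k=3$ and equal $s_{i,j}$ we obtain $2^d/42\le\rho\le(9/2)^d$, in place of $1\le\rho\le 27^d$.
\end{abstract}

\section{Introduction}
We write $[n]=\{1,\ldots,n\}$ and $(k)=\{0,\ldots,k-1\}$. A \emph{code} is a set
$\C\subseteq(k)^n$, and $\C\vert_S$ is its projection to $S\subseteq[n]$. A \emph{pair} is a
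two-element subset of $(k)$. For a pair $e=\{i,j\}$, the code \emph{$(i,j)$-shatters}, or
\emph{$e$-shatters}, $S$ if $e^S\subseteq\C\vert_S$. Logarithms are natural and $0^0=1$.
The binary case is settled by a classical theorem.

\begin{thm}\label{thm:sauer}
{\rm [Sauer \cite{Sa}, Perles and Shelah \cite{Sh}, Vapnik and Chervonenkis \cite{VC}]}\enskip
The largest binary code of length $n$ that shatters no set of size $d+1$ has exactly
$\sum_{r=0}^{d}\binom nr$ words.
\end{thm}

Let $\vec s=(s_{i,j})_{0\le i<j\le k-1}$ be a vector of positive integers. For $e=\{i,j\}$ put
$d_e=s_{i,j}-1$, and let $p=\sum_e d_e$. We always assume $p\ge1$. Call a code
\emph{$\vec s$-free} if for each pair $e$ it $e$-shatters no set of size $d_e+1$, and let
$\forb(n,\vec s)$ be the largest size of an $\vec s$-free code of length $n$.

One way to build such a code is to give each pair $e$ its own block of coordinates, place an
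extremal binary code over $e$ on that block, and concatenate in all possible ways. This
\emph{product construction}, which goes back to Anstee, Griggs and Sali \cite{AGS}, has size
\begin{equation}\label{eq:prod}
\prd(n,\vec s)=\max_{\sum n_e=n}\ \prod_e\sum_{r=0}^{d_e}\binom{n_e}{r}
=(1+o(1))\prod_e\frac{(d_en/p)^{d_e}}{d_e!}.
\end{equation}
Here and below $k$ and $\vec s$ are fixed while $n\to\infty$. The leading terms in the theorem
of F\"uredi and Sali are as follows.

\begin{thm}\label{thm:fs}{\rm [F\"uredi and Sali \cite{FS}]}\enskip
$$\prd(n,\vec s)\le\forb(n,\vec s)\le(1+o(1))\frac{n^p}{\prod_e d_e!}.$$
\end{thm}

They name the lack of sharp bounds as the principal open problem about this kind of shattering,
and they show that the product is optimal when all pairs with $d_e\ge1$ share a symbol. To
measure the gap, define the \emph{excess}
$$\rho(\vec s)=\lim_{n\to\infty}\frac{\forb(n,\vec s)}{\prd(n,\vec s)}.$$
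We show in Section~\ref{sec:proofs} that the limit exists. Theorem~\ref{thm:fs} gives
\begin{equation}\label{eq:old}
1\le\rho(\vec s)\le\prod_{e\colon d_e\ge1}(p/d_e)^{d_e}.
\end{equation}

Other lists of multivalued forbidden configurations have since been studied by Anstee and Lu
\cite{AL}, by Anstee, Dawson, Lu and Sali \cite{ADLS}, and by Ellis, Liu and Sali \cite{ELS},
mainly with regard to the order of magnitude. Dillon and Sali \cite{DS} found exact values when
only one pair is restricted, so that the answer is exponential. Sharp versions of
Theorem~\ref{thm:sauer} are known for several other multivalued dimensions, by work of Haussler
and Long \cite{HL} and, recently, of Hanneke, Meng, Moran and Shaeiri \cite{HMMS}. We know of
no published improvement of either side of (\ref{eq:old}) beyond the case solved in \cite{FS}.

Let $G=G(\vec s)$ be the multigraph on $(k)$ in which the symbols of each pair $e$ are joined by
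$d_e$ distinguishable edges. A \emph{triangle} is a set of three edges that pairwise join three
distinct vertices. Let $D(G)$ be the number of subsets of $E(G)$, the empty set included, that
can be partitioned into triangles. Our main result is that this count determines the excess up
to a constant power.

\begin{thm}\label{thm:main}
For every $k\ge2$ and every $\vec s$ with $p\ge1$,
$$D(G)^{1/600}\le\rho(\vec s)\le D(G)^{360}.$$
In particular, $\rho(\vec s)=1$ if and only if $G$ has no triangle.
\end{thm}

The lower bound is a construction. The upper bound shows that no other construction can increase
$\log\rho$ beyond it by more than an absolute factor, whatever the alphabet and the $s_{i,j}$.
We have not optimized the exponents, and for small alphabets the upper bound can be weaker than
(\ref{eq:old}).

When all $s_{i,j}$ equal $d+1$, the $\vec s$-free codes are those of \emph{bi-dimension} at most
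$d$ in the terminology of \cite{FS}. Write $\rho_{k,d}$ for the excess in this case. Then
$p=d\binom k2$, and (\ref{eq:old}) reads $1\le\rho_{k,d}\le\binom k2^p$.

\begin{thm}\label{thm:bi}
Let $k\ge3$, $d\ge1$ and $p=d\binom k2$.
\begin{itemize}
\item[{\rm (i)}] $\exp(p/600)\le\rho_{k,d}\le2^{9p}$.
\item[{\rm (ii)}] $2^d/42\le\rho_{3,d}\le(9/2)^d$, and $\rho_{3,1}\ge2$.
\item[{\rm (iii)}] If $k\equiv1,3\pmod 6$, then $\rho_{k,d}\ge\rho_{3,d}^{k(k-1)/6}$, and so
$\rho_{k,1}\ge2^{p/3}$.
\end{itemize}
\end{thm}

For three symbols and arbitrary $s_{i,j}$, we find the leading constant to within a factor that
depends only on the smallest entry of $\vec s$.

\begin{thm}\label{thm:ternary}
If $k=3$ and $\delta=\min_e d_e\ge1$, then
$$\left(\frac{p}{600\,\delta}\right)^{\delta}\le\rho(\vec s)\le
\left(\frac{3p}{\delta}\right)^{\delta}.$$
\end{thm}

\section{A chain of triangle packing parameters}\label{sec:chain}
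The construction and the upper bound lead to different parameters of $G$. In this section we
compare both with $D=D(G)$. Edges of $G$ are denoted by $\alpha,\beta$, and $E_\triangle$ is
the set of edges that lie in a triangle.

A \emph{plan} $\T$ assigns to every $\alpha\in E_\triangle$ a triangle $T_\alpha\ni\alpha$. A
set $R\subseteq E_\triangle$ is \emph{admissible} if $T_\alpha$ and $T_\beta$ have no common
edge for distinct $\alpha,\beta\in R$. The construction is governed by
$$W_\T(\kappa)=\sum_{R\text{ admissible}}\kappa^{|R|}.$$

A \emph{cover} assigns a number $\lambda_e\ge0$ to every pair with $d_e\ge1$, so that
$\lambda_e\lambda_f\lambda_g\ge1$ whenever $e,f,g$ are the three pairs of a triangle of $G$. The
upper bound is governed by
$$\Lambda=\inf\Big\{\prod_{e\colon d_e\ge1}(1+\lambda_e)^{d_e}\colon
\lambda\text{ is a cover}\Big\}.$$

A \emph{fractional packing} assigns a number $z_T\ge0$ to every triangle, so that each
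\emph{load} $\mu_\alpha=\sum_{T\ni\alpha}z_T$ is at most $1$. Let
$\varphi(\mu)=\mu(1+\log(1/\mu))$, with $\varphi(0)=0$. This function is concave and increasing
on $[0,1]$. Put
$$\Psi=\max\Big\{\sum_{\alpha\in E_\triangle}\varphi(\mu_\alpha)\colon
z\text{ is a fractional packing}\Big\}.$$

\begin{prop}\label{prop:chain}
We have
\begin{equation}\label{eq:chain}
\log D\le\log\Lambda\le\Psi\le40\log D.
\end{equation}
Moreover, some plan $\T$ satisfies $\log W_\T(1/200)\ge\Psi/600$.
\end{prop}

The proof combines the usual duality between counting and entropy maximization (see, for
instance, \cite{SV}) with the deletion method.

\begin{proof}
If $G$ has no triangle, then $D=\Lambda=W_\T=1$ and $\Psi=0$. So assume that it has one.

Let $\lambda$ be a cover. The expansion of $\prod(1+\lambda_e)^{d_e}$ has one nonnegative term
for each subset of $E(G)$, and this term is at least $1$ if the subset splits into triangles.
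Hence $D\le\Lambda$.

Fix a fractional packing $z$ attaining $\Psi$. Every $\alpha\in E_\triangle$ has
$\mu_\alpha>0$. Otherwise we could multiply $z$ by $1-\eta$ and add $\eta$ on a triangle through
$\alpha$. The new value would be at least $(1-\eta)\Psi+\varphi(\eta)$, which exceeds $\Psi$ for
small $\eta>0$.

Thus the objective is differentiable at $z$, with partial derivatives
$c_T=\sum_{\alpha\in T}\log(1/\mu_\alpha)$, and $z$ maximizes $\sum_Tc_Tz'_T$ over all
fractional packings $z'$. By linear programming duality there are $y_\alpha\ge0$,
$\alpha\in E_\triangle$, such that
$$\sum_{\alpha\in T}y_\alpha\ge c_T\ \text{ for every }T,\qquad
\sum_\alpha y_\alpha=\sum_Tc_Tz_T=\sum_\alpha\mu_\alpha\log(1/\mu_\alpha).$$
Put $\lambda_\alpha=\mu_\alpha\exp(y_\alpha)$ on $E_\triangle$ and $\lambda_\alpha=0$ elsewhere.
The product of these numbers over any triangle is at least $1$. Also
$\log(1+\lambda_\alpha)\le\mu_\alpha+y_\alpha$ on $E_\triangle$, so
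$\sum_\alpha\log(1+\lambda_\alpha)\le\Psi$. Taking the minimum over each class of parallel edges
gives a cover, and $\log\Lambda\le\Psi$ follows.

Next we claim that if $0<\varepsilon<1/9$ and $\log(\kappa/\varepsilon)\ge1$, then some plan has
\begin{equation}\label{eq:round}
\log W_\T(\kappa)\ge\varepsilon(1-9\varepsilon)\Psi.
\end{equation}
For $\alpha\in E_\triangle$ and $T\ni\alpha$, let $T_\alpha=T$ with probability
$z_T/\mu_\alpha$. Put $\alpha$ into a set $R_0$ with probability $\varepsilon\mu_\alpha$. Make
all these choices independently. Let $R$ consist of those $\alpha\in R_0$ for which $T_\alpha$
shares no edge with $T_\beta$ for any other $\beta\in R_0$. Then $R$ is admissible.

For $\beta\in T'$, the event that $\beta\in R_0$ and $T_\beta=T'$ has probability
$\varepsilon z_{T'}$. The triangles sharing an edge with a given triangle have total $z$-value
at most $3$, and each offers three choices of $\beta$. Therefore
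$$\Pr(\alpha\in R)\ge\varepsilon\mu_\alpha(1-9\varepsilon).$$
For a fixed plan, let $P(A)=\Pr(R=A\mid\T)$. Since $R\subseteq R_0$, we have
$P(A)\le\prod_{\alpha\in A}\varepsilon\mu_\alpha$. Jensen's inequality gives
$$\log W_\T(\kappa)\ge\E\Big[\log\frac{\kappa^{|R|}}{P(R)}\ \Big|\ \T\Big]
\ge\E\Big[\sum_{\alpha\in R}\Big(1+\log\frac1{\mu_\alpha}\Big)\ \Big|\ \T\Big].$$
Averaging over $\T$ proves (\ref{eq:round}).

The choice $\kappa=1/200$, $\varepsilon=1/550$ gives the last assertion of the proposition. The
choice $\kappa=1/8$, $\varepsilon=1/22$ gives a plan with $\log W_\T(1/8)\ge\Psi/40$. Map an
admissible $R$ to $H=\bigcup_{\alpha\in R}T_\alpha$, which is one of the sets counted by $D$. As
$R\subseteq H$, each $H$ has at most $2^{|H|}$ preimages, and each of them contributes
$8^{-|R|}=2^{-|H|}$. So $W_\T(1/8)\le D$, which completes (\ref{eq:chain}).
\end{proof}

\section{Proofs}\label{sec:proofs}
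We prove that $\rho(\vec s)$ exists and satisfies
\begin{equation}\label{eq:goal}
\Psi/600\le\log\rho(\vec s)\le9\log\Lambda.
\end{equation}
Together with (\ref{eq:chain}) this gives Theorem~\ref{thm:main}.

\paragraph{Existence of the limit.}
Haussler, Littlestone and Warmuth \cite{HLW} proved that a binary code $\mathcal B$ with no
shattered set of size $d+1$ spans at most $d|\mathcal B|$ edges of the Hamming graph. We use
this to delete a coordinate, in the spirit of Haussler \cite{Ha}.

Let $\C$ be $\vec s$-free and fix a pair $e$. Put two codewords in the same class if, in every
coordinate where they differ, their entries form the pair $e$. Each class is a binary code with
no shattered set of size $d_e+1$. Summing over classes and pairs, we see that $\C$ spans at most
$p|\C|$ edges of the Hamming graph. Deleting a coordinate decreases $|\C|$ by at most the number
of edges in that direction. Hence $\forb(n-1,\vec s)\ge(1-p/n)\forb(n,\vec s)$. So
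$\forb(n,\vec s)/\binom np$ is nonincreasing for $n\ge p$, and the limit exists by
(\ref{eq:prod}).

\paragraph{Construction by detours.}
We start from a product code. A block belonging to $\{i,j\}$ will be allowed to give up part of
its length and serve the two other sides $\{i,l\}$ and $\{j,l\}$ of a triangle. By
Proposition~\ref{prop:chain}, the next statement implies the lower bound in (\ref{eq:goal}).

\begin{prop}\label{prop:detour}
For every plan $\T$ we have $\rho(\vec s)\ge W_\T(1/200)$.
\end{prop}

\begin{proof}
Let $n=3pm$. Give each edge $\alpha$ of $G$ a block of $3m$ coordinates, divided into parts
$X,Y,Z$ of size $m$. Let $i<j$ be the ends of $\alpha$. The \emph{base word} of the block is $i$
on $X\cup Y$ and $j$ on $Z$. We allow two kinds of words on the block.
\begin{itemize}
\item A \emph{plain} word is any word over $\{i,j\}$.
\item Suppose that $\alpha\in E_\triangle$, and let $l$ be the third vertex of $T_\alpha$. A
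\emph{detour} has arbitrary entries from $\{i,j\}$ on $X$. It has the entry $l$ in exactly one
coordinate of $Y$ and exactly one coordinate of $Z$, and it agrees with the base word on the
rest of $Y\cup Z$.
\end{itemize}
A coordinate is \emph{flipped} if its entry lies in $\{i,j\}$ and differs from the base word. An
allowed word is \emph{charged} to the pair $\{i,j\}$ once for each flipped coordinate. A detour
is also charged once to $\{i,l\}$ and once to $\{j,l\}$. Let $\C$ consist of all concatenations
of allowed words whose total charge to each pair $e$ is at most $d_e$.

We claim that for every pair $e$ and every subset $S$ of a block, there is a pattern $u\in e^S$
such that each allowed word showing $u$ is charged at least $|S|$ times to $e$. We may assume
that $S\ne\emptyset$.
\begin{itemize}
\item If $e$ contains a symbol not used on the block, the constant pattern with that symbol
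never occurs.
\item If $e=\{i,j\}$, take the pattern in which all of $S$ is flipped.
\item Let $e=\{i,l\}$ or $e=\{j,l\}$, and let $S=\{y,z\}$ with $y\in Y$ and $z\in Z$. Take
$(u_y,u_z)=(l,i)$ or $(j,l)$, respectively. Neither occurs, because a word containing $l$ is a
detour, and a detour has no $i$ on $Z$ and no $j$ on $Y$.
\item For these two pairs and any other $S$, take the constant pattern $l$. It can occur only if
$|S|=1$ and the word is a detour, and then the charge to $e$ is $1$.
\end{itemize}
Now let $S$ be any set of $d_e+1$ coordinates. Apply the claim to its intersection with each
block and concatenate the patterns. A codeword showing the result would have charge at least
$d_e+1$ to $e$. So $\C$ is $\vec s$-free.

Fix an admissible set $R$. We count codewords that have a detour precisely on the blocks of $R$.
Among the edges joining the pair $e$, let $r_e$ lie in $R$ and let $b_e$ lie in
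$\bigcup_{\alpha\in R}(T_\alpha\setminus\{\alpha\})$. Admissibility gives $r_e+b_e\le d_e$, and
we have $\sum r_e=|R|$ and $\sum b_e=2|R|$. There are $m^{2|R|}$ ways to place the third
symbols, and they contribute $b_e$ to the charge of $e$. We can then flip any $d_e-b_e$ of the
$(3d_e-2r_e)m$ coordinates still available to $e$. This gives
$$m^{2|R|}\prod_e\binom{(3d_e-2r_e)m}{d_e-b_e}$$
codewords. By (\ref{eq:prod}), the ratio of this number to $\prd(n,\vec s)$ tends to
$$\prod_{e\colon d_e\ge1}3^{-b_e}\left(1-\frac{2r_e}{3d_e}\right)^{d_e-b_e}\
\prod_{a=0}^{b_e-1}\left(1-\frac a{d_e}\right).$$
By convexity, $1-2t/3\ge3^{-t}$ on $[0,1]$, so the middle factor is at least $3^{-r_e}$. The
inner product is at least $b_e!/b_e^{b_e}\ge\exp(-b_e)$. The limit is therefore at least
$(27\exp(2))^{-|R|}\ge200^{-|R|}$. Different sets $R$ give different codewords, and we sum
over $R$.
\end{proof}

\paragraph{From codes to tournaments.}
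We view a tournament on $(k)$ as the choice of a \emph{winner} and a \emph{loser} in every pair.
Given a tournament and a linear order of the pairs, call a pair \emph{live} if neither of its
symbols loses an earlier pair. A \emph{schedule} is a random linear order of all the pairs,
together with random weights $w_e>0$ for the pairs with $d_e\ge1$, such that
$\E|\log w_e|<\infty$. The weights may depend on the order. Sums involving weights run over the
pairs with $d_e\ge1$.

\begin{prop}\label{prop:schedule}
Suppose that a schedule satisfies
\begin{equation}\label{eq:live}
\E\sum_{e\ \mathrm{live}}w_e\le1
\end{equation}
for every fixed tournament on $(k)$. Then $\log\rho(\vec s)\le\sum_e d_e\,\E\log(1/w_e)$.
\end{prop}

The first step of the proof is the induction of \cite{FS}. The second is analogous to the
reconstruction rule of Floyd and Warmuth \cite{FW} for maximum classes. The third uses the
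entropy chain rule in a random order, a device of Radhakrishnan \cite{Ra}; see also Linial and
Luria \cite{LL}.

\begin{proof}
A \emph{box} of a code $\C$ is a family $(S_e)$ of disjoint subsets of $[n]$, indexed by the
pairs, such that the projection of $\C$ to $\bigcup_eS_e$ contains $\prod_e e^{S_e}$. Every code
has at least as many boxes as words. This is clear for $n=0$. For $n\ge1$, let $\C_e$ be the set
of words of length $n-1$ that extend to a codeword by each of the two symbols of $e$. Then
$$|\C|\le\big|\C\vert_{[n-1]}\big|+\sum_e|\C_e|.$$
A box of $\C\vert_{[n-1]}$ is a box of $\C$ avoiding $n$, and a box of $\C_e$ becomes a box of
$\C$ when $n$ is added to $S_e$. The assertion follows by induction.

Let $\C$ be $\vec s$-free. Every box has $|S_e|\le d_e$ for all $e$. Call it \emph{full} if
equality holds throughout, and let $N$ be the number of full boxes. Then
$|\C|\le N+O(n^{p-1})$. We bound $N$, and may assume $N>0$.

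Let $|S|=d_e$ and $x\notin S$. Since $S\cup\{x\}$ is not $e$-shattered, at most one $i\in e$
satisfies $e^S\times\{i\}\subseteq\C\vert_{S\cup\{x\}}$. Let $h_e(S,x)$ be this symbol. If there
is none, or if $x\in S$, put $h_e(S,x)=\min e$. A full box now defines a tournament at every
coordinate $x$, in which the winner of $e$ is $h_e(S_e,x)$. This winner depends on the box only
through $S_e$.

Suppose that $x\in S_f$, that $e\ne f$, and that $i\in e\cap f$. The definition of a box shows
that $h_e(S_e,x)=i$. Thus at $x$ both symbols of $f$ win all their other pairs, and $f$ is live
there for every order.

Choose a full box uniformly at random, and list each $S_e$ in a uniformly random order as a
sequence $\xi_e$. Make these choices independently of each other and of the schedule. Let $L_e$
be the set of coordinates at which $e$ is live. We have just seen that $S_e\subseteq L_e$. For a
fixed order of the pairs, $L_e$ is determined by the $\xi_f$ with $f$ earlier than $e$. The
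chain rule in that order, followed by averaging over the schedule, gives
\begin{equation}\label{eq:entropy}
\log\Big(N\prod_ed_e!\Big)=H\big((\xi_e)_e\big)\le\sum_{e\colon d_e\ge1}d_e\,\E\log|L_e|.
\end{equation}
By concavity of the logarithm, and by (\ref{eq:live}) applied at each coordinate for each box,
$$\E\sum_e\frac{d_e}p\log\frac{p\,w_e|L_e|}{d_e}\le\log\E\sum_ew_e|L_e|\le\log n.$$
Substituting this into (\ref{eq:entropy}) yields
$$N\le\exp\Big(\sum_ed_e\,\E\log\frac1{w_e}\Big)\prod_e\frac{(d_en/p)^{d_e}}{d_e!},$$
and we compare with (\ref{eq:prod}).
\end{proof}

\paragraph{Choice of the schedule.}
Let $\lambda$ be a cover. Call a pair $e$ \emph{void} if $d_e=0$. Call any other pair
\emph{early} if $\lambda_e\ge1$ and \emph{late} if $\lambda_e<1$. By the definition of a cover,
the late pairs form a triangle-free graph.

Give each early pair an independent time $t_e$, uniform on $(0,1/\lambda_e)$. The void pairs come
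first, the early pairs follow in order of their times, and the late pairs come last. Within the
first and last groups use any fixed order. Put
$$w_e=\frac{t_e^3}{24\lambda_e}\ \text{ for early }e,\qquad
w_e=\frac1{1+\lambda_e}\ \text{ for late }e.$$
For an early pair, since $3+\log24<9\log2$,
$$\E\log(1/w_e)=3+\log24+4\log\lambda_e\le9\log\big(2\sqrt{\lambda_e}\big)
\le9\log(1+\lambda_e).$$
The final bound also holds for late pairs. So the upper bound in (\ref{eq:goal}) follows from
Proposition~\ref{prop:schedule} once we verify (\ref{eq:live}).

Fix a tournament. We first show that for $0\le\theta\le1$,
\begin{equation}\label{eq:early}
\E\sum_{\substack{e\text{ early and live}\\ t_e\le\theta}}w_e\le\frac{\theta^2}2.
\end{equation}
Let $U$ be the set of symbols that lose no void pair. It contains no void pair, and it contains
every live early pair. Let $\loss(a)$ be the number of early pairs lost by $a$, and let $m_r$ be
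the number of $a\in U$ with $\loss(a)\le r$. By Mantel's theorem these $m_r$ symbols span at
most $m_r^2/4$ late pairs. Their remaining pairs are early, and each is lost by one of them.
Hence $\binom{m_r}2-m_r^2/4\le rm_r$, which gives $m_r\le4r+2$. For $0<t<1$, summation by parts
yields
\begin{align*}
\sum_{a\in U}(1-t)^{\loss(a)}&\le t\sum_{r\ge0}(4r+2)(1-t)^r\le\frac4t,\\
\sum_{b\in U,\ \loss(b)\ge1}(1-t)^{\loss(b)-1}&\le t\sum_{r\ge0}(4r+6)(1-t)^r\le\frac6t.
\end{align*}
Let $e\subseteq U$ be early, with winner $a$ and loser $b$, and condition on $t_e=t$. There are
$\loss(a)+\loss(b)-1$ other early pairs lost by $a$ or $b$. For $e$ to be live, all of them must
have time greater than $t$. These events are independent, and each has probability at most
$1-t$. The density $\lambda_e$ of $t_e$ cancels the factor $1/\lambda_e$ in $w_e$. So the left
side of (\ref{eq:early}) is at most
$$\int_0^\theta\frac{t^3}{24}\cdot\frac4t\cdot\frac6t\,dt=\frac{\theta^2}2.$$

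Call a symbol a \emph{survivor} if it loses no void pair and no early pair. This depends only on
the tournament. Any two survivors form a late pair, so there are at most two survivors. A live
late pair must consist of survivors. If there are fewer than two, then (\ref{eq:live}) follows
from (\ref{eq:early}) with $\theta=1$.

Otherwise let $f=\{i,j\}$ be the pair of survivors. Let $e$ be a live early pair, and choose
$a\in e\setminus f$. The symbols $a,i,j$ all lie in $U$, so they span a triangle of $G$. Hence
$\lambda_f>0$, and one of the pairs $\{a,i\}$ and $\{a,j\}$, say $g$, has
$\lambda_g\ge\lambda_f^{-1/2}>1$. This pair is early and contains a survivor, so $a$ loses it.
As $e$ is live, $g$ does not precede $e$. Therefore $t_e\le t_g\le\sqrt{\lambda_f}$. Applying
(\ref{eq:early}) with $\theta=\sqrt{\lambda_f}$, and using $\lambda_f<1$, we get
$$\E\sum_{e\text{ live}}w_e\le\frac1{1+\lambda_f}+\frac{\lambda_f}2\le1.$$
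This proves (\ref{eq:live}), and with it (\ref{eq:goal}) and Theorem~\ref{thm:main}.
\hfill$\square$

\section{Ternary codes and bi-dimension}
For three symbols and equal $s_{i,j}$, linear algebra gives a much better base than the estimate
in Proposition~\ref{prop:detour}. We superimpose $2^d$ product codes, each with its own
partition of the coordinates.

\begin{prop}\label{prop:linear}
For every $d\ge1$,
$$\rho_{3,d}\ge2^d\left(\prod_{r=0}^{d-1}\frac{2^d-2^r}{2^d-1}\right)^3.$$
\end{prop}

\begin{proof}
Identify the alphabet with $\mathbb Z_3$. For each triple
$(c,v,b)\in\mathbb Z_3\times(\mathbb F_2^d\setminus\{0\})\times\mathbb F_2$ take $m$ coordinates
$x$ with $(c_x,v_x,b_x)=(c,v,b)$. Thus $n/3=2m(2^d-1)$. For $a\in\mathbb F_2^d$ put
$$\sigma_a(x)=(-1)^{\langle a,v_x\rangle+b_x},\qquad \pi_a(x)=\{c_x,\ c_x+\sigma_a(x)\}.$$
For each $a$, each pair $e$ and each $v\ne0$, exactly $2m$ coordinates have $\pi_a(x)=e$ and
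$v_x=v$.

To form a codeword, choose $a$. For each of the three pairs $e$, choose a set
$S_e\subseteq\pi_a^{-1}(e)$ of $d$ coordinates whose vectors $v_x$ form a basis. The codeword has
entry $c_x+\sigma_a(x)$ on $\bigcup_eS_e$ and entry $c_x$ elsewhere. It determines the sets $S_e$
and the values of $\sigma_a$ on them, and hence it determines $a$. The number of codewords is
therefore
$$2^d\left(\frac{(2m)^d}{d!}\prod_{r=0}^{d-1}(2^d-2^r)\right)^3.$$
Dividing by $\big((n/3)^d/d!\big)^3$ gives the stated ratio.

It remains to check that no set $S$ of size $d+1$ is $e$-shattered. Let
$S'=\{x\in S\colon c_x\in e\}$. Consider the patterns $u\in e^S$ with $u_x\ne c_x$ for all
$x\in S$. A codeword showing such a pattern has $S'\subseteq S_e$, and it has
$\sigma_a(x)=u_x-c_x\in\{\pm1\}$ throughout $S$. Choose a nonempty $J\subseteq S$ with
$\sum_{x\in J}v_x=0$. If $J\subseteq S'$, then none of these patterns occurs, because the
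vectors of $S_e$ are independent. Otherwise some $x\in J$ has $e=\{c_x-1,c_x+1\}$, and we can
give $\prod_{x\in J}(u_x-c_x)$ either sign. But
$\prod_{x\in J}\sigma_a(x)=(-1)^{\sum_{x\in J}b_x}$ does not depend on $a$, so one of the
patterns is missing.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:bi}.}
(i) Every edge of $G$ lies in the same positive number of triangles. A constant fractional
packing therefore makes all loads equal to $1$, so $\Psi\ge p$. The cover $\lambda\equiv1$ gives
$\Lambda\le2^p$. Now apply (\ref{eq:goal}).

(ii) The lower bounds follow from Proposition~\ref{prop:linear}, since
$\prod_{r\ge1}(1-2^{-r})>0.288$ and $0.288^3>1/42$. For the upper bound, order the three pairs
uniformly at random, and give the first, second and third the weights $1/3$, $2/3$ and $1$. The
first pair is always live. The second is live when it avoids the loser of the first, which has
probability $1/2$. The third is live only if the symbol outside it loses both of its pairs,
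which has probability at most $1/3$. So (\ref{eq:live}) holds, and
Proposition~\ref{prop:schedule} gives $\log\rho_{3,d}\le d(\log3+\log\frac32)$.

(iii) Take a Steiner triple system on $(k)$. It has $t=k(k-1)/6$ triples. Give each triple a
block of $n/t$ coordinates and a largest ternary code of bi-dimension at most $d$ over its
symbols, and form the product of these codes. Both symbols of a pair $e$ are used on only one
block, so every $e$-shattered set lies in that block. Hence the product has bi-dimension at most
$d$. Its size is
$$(1+o(1))\left(\rho_{3,d}\,\frac{(n/(3t))^{3d}}{d!^3}\right)^t,$$
and we compare with (\ref{eq:prod}), using $3t=\binom k2$.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:ternary}.}
Name the pairs so that $\delta=d_e\le d_f\le d_g$. Choose distinct edges
$\beta_1,\ldots,\beta_\delta$ joining $e$ and distinct edges $\beta'_1,\ldots,\beta'_\delta$
joining $f$. Divide the edges joining $g$ into $\delta$ groups, each of size at least
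$\lfloor d_g/\delta\rfloor$. Take a plan with $T_\alpha=\{\alpha,\beta_r,\beta'_r\}$ for
$\alpha$ in the $r$th group. Selecting at most one edge from each group gives an admissible set.
Since $d_g\ge p/3$, Proposition~\ref{prop:detour} yields
$$\rho(\vec s)\ge\left(1+\frac{\lfloor d_g/\delta\rfloor}{200}\right)^\delta
\ge\left(\frac p{600\,\delta}\right)^\delta.$$

For the upper bound, schedule $e$ first with weight $\delta/p$, and give $f$ and $g$ weight
$1-\delta/p$ each. One of $f$ and $g$ contains the loser of $e$, so (\ref{eq:live}) holds. Thus
$$\rho(\vec s)\le\left(\frac p\delta\right)^\delta
\left(1+\frac\delta{p-\delta}\right)^{p-\delta}\le\left(\frac{3p}\delta\right)^\delta.$$
\hfill$\square$

\section{Open problems}
In the absence of triangles, the argument that F\"uredi and Sali \cite{FS} gave for stars applies
without change and gives the exact value.

\begin{prop}
If $G(\vec s)$ has no triangle, then $\forb(n,\vec s)=\prd(n,\vec s)$ for every $n$.
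\end{prop}

\begin{proof}
The symbols that occur in one coordinate of an $\vec s$-free code are pairwise adjacent in $G$,
so there are at most two of them. Assign each coordinate to a pair containing its symbols, and
apply Theorem~\ref{thm:sauer} to the coordinates of each pair.
\end{proof}

By Theorem~\ref{thm:main}, for every other $\vec s$ this equality fails for all large $n$. We
have not determined $\rho(\vec s)$ exactly for any $\vec s$ whose multigraph contains a
triangle. The smallest case is $2\le\rho_{3,1}\le9/2$.

Does $\rho_{3,d}^{1/d}$ converge as $d\to\infty$, and to which point of $[2,9/2]$? One can ask
the same about $\rho_{k,1}^{1/\binom k2}$ as $k\to\infty$, which stays between two constants
greater than $1$ by Theorem~\ref{thm:bi}. Finally, what are the best exponents in
Theorem~\ref{thm:main}?

\end{document}
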